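# The Generalization Error of Unbiased Estimators in Nonlinear Learning Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seroussi and Zeitouni bounded from below the generalization error of unbiased estimators of a neural network in terms of the rank of the Fisher information. We ask whether any unbiased estimator attains their bound, and with how many samples. For two-layer networks with Gaussian weights, unbiased estimators with finite error exist only if the activation is a polynomial. When its degree is $k\ge4$ and the width is proportional to the input dimension $d$, we find the order of the least error for every sample size $M$. The network structure is of no help until $M\asymp d^4$, although $d^2$ samples suffice for learning. The error then decays like $M^{-3/2}$, and the rank bound is asymptotically attained if and only if $M\gg d^{2k}$. For general activations, including ReLU and tanh, the same rates give the cost of removing the bias up to degree $k$.

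## 1 Introduction

The Cramér–Rao (CR) bound is a useful benchmark because, in classical models, good estimators come close to it. Seroussi and Zeitouni [17, Theorem 3.8] showed that an unbiased predictor trained on $M$ samples with noise variance $\sigma_\varepsilon^2$ has generalization error at least
$$\sigma_\varepsilon^2\,\mathrm{Rank}(I(\theta))/M,\tag{1}$$
where $I(\theta)$ is the Fisher information. They concluded that learning must be biased when $M$, the width $N$ and the input dimension $d$ are comparable. The rank is at most the number of weights, about $Nd$. Thus (1) leaves open the possibility that bias becomes unnecessary once $M\gg Nd$. It also does not say whether unbiased estimators exist.

We settle both points for two-layer networks. Unless the activation is a polynomial, every unbiased estimator has infinite error. One can still remove the bias up to a fixed polynomial degree $k$. For $k\ge4$ and $N\asymp d$, the least error with which this can be done is of order
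$$\frac1M\Big[Nd+d^k\min\Big(1,\frac{d^2}{\sqrt M}\Big)\Big].$$
The first term counts parameters, as in (1). The second is the dimension of the space of all polynomials of degree $k$, times the probability that some neuron is too weak to be detected. A single such neuron deprives an unbiased estimator of the benefit of the network structure.

### 1.1 Related literature

The Bayes error of wide random networks is studied in [4, 5, 15], with no constraint on the bias. Best unbiased estimation goes back to Barankin [2]. Liu and Brown [13] give general nonexistence results, and Derumigny and Schmidt-Hieber [7] give general bias–variance inequalities. For nonlinear networks we know of no earlier improvement of (1), and of no construction approaching it.

The closest work concerns sparse vectors in Gaussian noise [3, 10, 11]. There the CR bound jumps to the ambient dimension when the support is not maximal. Jung, Ben-Haim, Hlawatsch and Eldar [10, Theorem 5] exploit this by deleting the smallest coordinate $\xi$, at the cost of a factor $e^{-\xi^2/\sigma^2}$. They also use products of coordinates as unbiased estimators of zero. We borrow both ideas. The analogue of their exponential factor becomes negligible here beyond $M\asymp d^3$. To get the correct rate we also hide the direction of the deleted neuron, using a second moment computation as in [16]. Their upper bounds are for estimators tuned to the true parameter, whereas we need one estimator for all networks.

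Our construction uses the classical catalecticant equations for sums of powers [9] and the median of means [14]. Determinants are used in a different way to remove bias in [6]. Lemma A.3 is an overcomplete relative of the perturbation bounds of [1], and the moment computation in Lemma A.1 follows [8].

### 1.2 Organization

Section 2 describes the model and Section 3 states the results. Section 4 contains the proofs. Facts about the tensors of a random network are collected in Appendix A.

### 1.3 Notation

Let $\gamma=\mathcal N(0,I_d)$. The norm $\|\cdot\|$ is that of $L^2(\gamma)$ for functions, and the Hilbert–Schmidt norm for matrices and tensors. For a vector $u$, we abbreviate $u^{\otimes j}$ to $u^j$. Square brackets denote contraction, and $\|S\|_{\rm inj}$ is the supremum of $|S[x_1,\dots,x_j]|$ over unit vectors. Outside Lemma 4.1 and Section 4.3, the constants $c,C>0$ do not depend on $d$ or $M$.

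## 2 Model and problem statement

### 2.1 The two-layer setup

The data $Z$ consist of $M$ independent samples
$$y^{(l)}=f_\theta(x^{(l)})+\varepsilon^{(l)},\qquad x^{(l)}\sim\gamma,\quad\varepsilon^{(l)}\sim\mathcal N(0,\sigma_\varepsilon^2),$$
where $\sigma_\varepsilon>0$ and
$$f_\theta(x)=\frac1{\sqrt N}\sum_{i=1}^Na_i\,\sigma(w_i\cdot x).$$
The weights $a_i\sim\mathcal N(0,1)$ and $w_i\sim\mathcal N(0,I_d/d)$ are independent. This is the model of [17], with the variances absorbed into $\sigma$. Throughout we make the following assumption.

**Assumption 2.1.** The function $\sigma$ is continuous, and is $C^2$ outside a finite set. For some $m\ge1$, we have $|\sigma(t)|+|\sigma'(t)|+|\sigma''(t)|\le C(1+|t|)^m$ outside that set.

Let $H_j$ be the orthonormal Hermite polynomials. Put $c_j(r)=\mathbb E\,\sigma(rz)H_j(z)$ for $z\sim\mathcal N(0,1)$, and $c_j=c_j(1)$. Let $P_k$ be the orthogonal projection of $L^2(\gamma)$ onto the space $\mathcal P_k$ of polynomials of degree at most $k$, and let $P_\infty=I$.

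The correspondence $H_j(u\cdot x)\leftrightarrow u^j$, for $|u|=1$, identifies $\mathcal P_k$ isometrically with tuples of symmetric tensors of orders $0,\dots,k$. With $u_i=w_i/|w_i|$,
$$P_kf_\theta=T=(T_0,\dots,T_k),\qquad T_j=\sum_is_{ij}u_i^j,\qquad s_{ij}=\frac{a_ic_j(|w_i|)}{\sqrt N}.\tag{2}$$

### 2.2 Unbiased estimators

An estimator $\hat f=\hat f(Z)\in L^2(\gamma)$ is *$k$-unbiased* if $\mathbb E_\theta\hat f=P_kf_\theta$ for almost every $\theta$. Define
$$\mathcal U_k=\inf\big\{\mathbb E\|\hat f-P_kf_\theta\|^2:\ \hat f\text{ is $k$-unbiased}\big\},$$
where the expectation includes the prior. Then $\mathcal U_\infty$ is the least generalization error of an unbiased estimator in the sense of [17]. Applying $P_k$ shows that every predictor whose bias is orthogonal to $\mathcal P_k$ has generalization error at least $\mathcal U_k$.

Let $\mathcal T_\theta$ be the span of the partial derivatives of $f_\theta$ in $\theta$, so that $\dim\mathcal T_\theta=\mathrm{Rank}(I(\theta))$. Put $\rho_k(\theta)=\sum_j\|P_kh_j\|^2$, where $(h_j)$ is an orthonormal basis of $\mathcal T_\theta$. If $\sigma$ is a polynomial of degree $k$, then $\rho_k=\mathrm{Rank}(I)$ and $\mathcal U_k=\mathcal U_\infty$.

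## 3 Main results

**Theorem 3.1.** *Fix $k\ge3$ with $c_k\ne0$. Let $d\to\infty$ with $N/d\to\beta\in(0,\infty)$, let $M=M(d)\ge1$ be arbitrary, and put $\alpha_M=\min(1,d^2/\sqrt M)$. The following hold for large $d$.*

*(a) We have $\mathbb E\rho_k\ge cNd$ and*
$$\mathcal U_k\ge\frac{\sigma_\varepsilon^2}M\big(\mathbb E\rho_k+c\,d^k\alpha_M\big).$$

*(b) Suppose that $k\ge4$ or $M\le d^4$. For every fixed $\delta>0$,*
$$\mathcal U_k\le\frac{\sigma_\varepsilon^2}M\big((1+\delta)Nd+C_\delta\,d^k\alpha_M\big).$$

*(c) If $d^2\ll M\ll d^4$, then $\mathcal U_k=(1+o(1))\,\sigma_\varepsilon^2d^k/(k!\,M)$.*

*The estimators giving the upper bounds are $k$-unbiased at every $\theta$.*

**Remark 3.2.** The condition $c_k\neq0$ holds for ReLU when $k$ is even, and for tanh and the sigmoid when $k$ is odd.

**Remark 3.3.** For $k\ge4$ and $M\ge d^2$, a biased estimator of $P_kf_\theta$ achieves error $O(Nd/M)$; see (8). Unbiasedness therefore costs a factor of order at least $d^{k-2}$ throughout $d^2\le M\le d^4$.

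**Remark 3.4.** We do not prove (b) for $k=3$ and $M\gg d^4$, and we do not identify the constant in front of $d^k\alpha_M$ outside the range of (c). Our estimator uses a posterior sample, so we make no claim about its running time.

### 3.1 Polynomial activations

By Lemmas A.1 and A.2, $\mathbb E\,\mathrm{Rank}(I(\theta))\sim Nd$. Theorem 3.1 then gives the following.

**Corollary 3.5.** *Let $\sigma$ be a polynomial of degree $k\ge4$, and let $N/d\to\beta$. The least generalization error of an unbiased estimator satisfies*
$$\mathcal U_\infty\ \begin{cases}\sim\sigma_\varepsilon^2\,d^k/(k!\,M),&d^2\ll M\ll d^4,\\ \asymp d^{k+2}/M^{3/2},&d^4\le M\le d^{2k},\\ \sim\sigma_\varepsilon^2\,Nd/M,&M\gg d^{2k}.\end{cases}$$
*Its ratio to the expectation of (1) tends to one if and only if $M/d^{2k}\to\infty$.*

### 3.2 Other activations

**Theorem 3.6.** *Let $d\ge2$ and $N,M\ge1$. Then $\mathcal U_\infty<\infty$ if and only if $\sigma$ is a polynomial. If $\sigma$ is bounded and nonconstant, no unbiased estimator has finite error at even one value of $\theta$.*

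In particular, for the bounded activations of [17, Assumption 2.3], there is no square integrable unbiased estimator to which (1) could apply, unless $\sigma$ is constant. The bound remains meaningful for estimators that are unbiased only to first order at a given $\theta$.

## 4 Proof of the main theorems

Rescaling $\sigma$, we take $\sigma_\varepsilon=1$. Write $\mathbb P_g$, $\mathbb E_g$ and $p_g$ for the law, expectation and density of $Z$ when the regression function is $g$. The score of $\mathbb P_g$ in direction $h$ is
$$S_h=\sum_l\big(y^{(l)}-g(x^{(l)})\big)h(x^{(l)}),\qquad\mathbb E_gS_hS_{h'}=M\langle h,h'\rangle.$$
Let $\mathcal H$ be the closed span of the neurons $x\mapsto\sigma(w\cdot x)$ in $L^2((1+|x|)^m\gamma)$.

Put $G_{il}=u_i\cdot u_l$. Call $\theta$ *regular* if $|a|^2\le4N$ and
$$\max_i\big||w_i|-1\big|\le\mu,\qquad\max_{i\ne l}|G_{il}|\le\mu,\qquad G\preceq KI,\qquad(G_{il}^2)\succeq K^{-1}I.$$
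Here $K=K(\beta)$ is large, and $\mu>0$ is a small constant depending on $k,K,\sigma$. By Lemma A.1, regularity fails with probability at most $e^{-cd}$.

Write $s_i=s_{ik}$. For regular $\theta$ we have $|s_i|\ge c|a_i|/\sqrt N$ and $|s_{ij}|\le C|s_i|$. By the Schur product theorem, for any tensors $X_i$,
$$K^{-1}\sum_i\|X_i\|^2\le\Big\|\sum_iu_i^j\otimes X_i\Big\|^2\le K\sum_i\|X_i\|^2.\tag{3}$$
The left inequality holds for $j\ge2$ and the right one for $j\ge1$. By duality, $\sum_i\|X[u_i^j]\|^2\le K\|X\|^2$ for $j\ge1$.

### 4.1 Proof of the lower bounds in Theorem 3.1

Lemmas A.1 and A.2 give $\mathbb E\rho_k\ge cNd$. Let $\hat f$ be $k$-unbiased, with integrable risk $\mathcal R(\theta)=\mathbb E_\theta\|\hat f-P_kf_\theta\|^2$. The likelihood is locally Lipschitz in $\theta$ and $\mathcal R$ is locally integrable. By Fubini's theorem we may therefore differentiate the unbiasedness identity at almost every $\theta$. This gives $\mathbb E_\theta[\hat fS_h]=P_kh$ for $h\in\mathcal T_\theta$. By Bessel's inequality,
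$$\mathcal X(\theta):=\mathcal R(\theta)-\rho_k(\theta)/M\ge0\quad\text{a.e.}$$
We bound $\mathbb E\mathcal X$ from below using networks with one weak neuron.

**Hiding a neuron.** Let $\theta'=(a_i,w_i)_{i<N}$, and let $g$ be the network with these weights and $a_N=0$. Given a last neuron $(a,w)$, put $u=w/|w|$ and $s=a/\sqrt N$. Let $\theta=\Psi(\theta',a,w)$ consist of $(a,w)$ and the neurons
$$\big(a_i-a/N,\ \ w_i-aa_iu/N\big),\qquad i<N.$$
The map $\Psi$ is triangular and preserves Lebesgue measure. The shifts are chosen to cancel the constant and linear parts of the last neuron. Indeed, let $\psi(z)=\sigma(z)-c_0-c_1z$ and define $r$ by
$$f_\theta(x)=g(x)+s\big(\psi(u\cdot x)+r(x)\big).\tag{4}$$
Lemma 4.2 shows that $\mathbb E_{\theta',w}\sup_{0<|a|\le1}\|r\|^2\le C/d$.

Fix $\Lambda\ge1$. Let $\mathcal G$ be the set of $\theta'$ for which
$$\Big|\sum a_i\Big|+\Big|\sum a_iw_i\Big|\le\Lambda\sqrt N,\qquad\sum a_i^2\le\Lambda N,\qquad\mathbb E_w\sup_{0<|a|\le1}\|r\|^2\le\Lambda/d.$$
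By Markov's inequality, $\mathbb P(\mathcal G^c)\le C/\Lambda$. Let $A=A(d)>0$ be bounded, with
$$\lambda:=MA^2/(N^3d)\le\lambda_0,$$
where $\lambda_0$ is a small constant depending only on $\sigma$. We use only $|a|<\bar a$, where
$$\bar a=\min\Big(\frac AN,\ \frac{\min_{i<N}|a_i|}{1+1/N}\Big).$$
In this range, the last output weight of $\theta$ is strictly the smallest in absolute value.

The logarithm of the ratio of the prior densities at $\theta$ and at $(\theta',a,w)$ is
$$\frac aN\sum a_i-\frac{(N-1)a^2}{2N^2}+\frac{da}N\,u\cdot\sum a_iw_i-\frac{da^2}{2N^2}\sum a_i^2.$$
This is $o(1)$ uniformly on $\mathcal G$. Let $\bar{\mathcal X}(\theta')$ be the average of $\mathcal X\circ\Psi$ over $w$ drawn from the prior and $a$ uniform on $(-\bar a,\bar a)$. Any of the $N$ neurons may be the weakest, so by symmetry
$$\mathbb E\mathcal X\ge(1-o(1))\sqrt{2/\pi}\ \mathbb E\big[\mathbf 1_{\mathcal G}\,N\bar a\,\bar{\mathcal X}(\theta')\big].\tag{5}$$

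**The neuron is undetectable.** Fix $\theta'\in\mathcal G$ and $|a|<\bar a$. Let $\psi^\flat=\psi\mathbf 1_{|\psi|\le d}$, so that $\|\psi-\psi^\flat\|\le C/d$. Set
$$\mathbb Q_a=\mathbb E_w\mathbb P_{f_\theta},\qquad\mathbb Q_a'=\mathbb E_u\mathbb P_{g+s\psi^\flat(u\cdot x)}.$$
By (4) and convexity, $\mathrm{KL}(\mathbb Q_a\|\mathbb Q_a')\le C\Lambda Ms^2/d$. For an independent copy $u'$ of $u$,
$$1+\chi^2(\mathbb Q_a'\|\mathbb P_g)=\mathbb E_{u,u'}\Big(\mathbb E_xe^{s^2\psi^\flat(u\cdot x)\psi^\flat(u'\cdot x)}\Big)^M\le\mathbb E\,e^{CMs^2((u\cdot u')^2+1/d)}.$$
Here we used $s^2d^2\le1$, the inequality $e^t\le1+t+t^2$ for $|t|\le1$, and the absence of Hermite components of degrees $0$ and $1$ in $\psi$. The variable $d(u\cdot u')^2$ has a uniformly bounded exponential moment, and $Ms^2/d\le\lambda_0$. Hence the right side is at most $1+CMs^2/d$. It follows that the squared Hellinger distance between $\mathbb Q_a$ and $\mathbb P_g$ is at most $C\Lambda Ms^2/d$.

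For $0<t\le1$, let $L_t$ be the density, relative to $\mathbb P_g$, of the average of $\mathbb Q_a$ over $|a|<t\bar a$. By convexity, $\mathbb E_g(\sqrt{L_t}-1)^2\le C\Lambda\lambda t^2$. Also $L_1\ge tL_t$, so
$$\mathbb P_g(L_1<t/4)\le\mathbb P_g(L_t<1/4)\le C\Lambda\lambda t^2.$$
Thus $1/L_1$ is bounded in $L^{7/4}(\mathbb P_g)$. If $\lambda\to0$, it tends to $1$ in probability, and hence in $L^{3/2}$. Both statements are uniform over $\mathcal G$.

**The CR bound at the narrower network.** Lemma 4.3 provides orthonormal functions $h_1,\dots,h_D\in\mathcal H$, with $D\sim d^k/k!$, that nearly lie in $\mathcal P_k$. Put $S=\sum_jS_{h_j}h_j$. By Lemma 4.1, for almost every $\theta'$,
$$\mathbb E_g\langle\hat f-P_kg,S\rangle=\sum_j\|P_kh_j\|^2=(1-o(1))D.$$
The Cauchy–Schwarz inequality gives
$$(1-o(1))D^2\le\mathbb E_g\big[L_1\|\hat f-P_kg\|^2\big]\ \mathbb E_g\big[\|S\|^2/L_1\big].$$
By unbiasedness, the first factor is the average of $\mathcal R(\theta)+\|P_k(f_\theta-g)\|^2$. By (4), it is at most
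$$\bar{\mathcal X}+\frac{N(d+1)+C\Lambda\lambda d}M=\bar{\mathcal X}+o(D/M).$$
By Hölder's inequality and Lemma 4.3, the second factor is at most $C_\Lambda MD$. It is $(1+o(1))MD$ if $\lambda\to0$ and $M\to\infty$. Therefore $\bar{\mathcal X}\ge c_\Lambda D/M$ in general, and $\bar{\mathcal X}\ge(1-o(1))D/M$ in the latter case.

**Conclusion.** The variable $\sqrt{2/\pi}\,N\min_{i<N}|a_i|$ converges in law to a standard exponential. For (a), take $A=\min(1,\sqrt{\lambda_0N^3d/M})\asymp\alpha_M$. For a large fixed $\Lambda$, we have $\mathbb E[\mathbf 1_{\mathcal G}N\bar a]\ge cA$, and (5) gives the claim.

For the lower bound in (c), keep $A$ fixed, so that $\lambda\to0$. Then (5) gives
$$\liminf M\mathcal U_k/D\ge1-e^{-A\sqrt{2/\pi}}-CA/\Lambda.$$
Let $\Lambda\to\infty$ and then $A\to\infty$. ∎

It remains to prove the three lemmas.

**Lemma 4.1.** *Let $k\le\infty$, and let $\hat f$ be $k$-unbiased with finite error. Put $b=\sum_l(1+|x^{(l)}|)^m$. For almost every $\theta'$, we have $\mathbb E_g[\|\hat f\|^2/b]<\infty$ and $\mathbb E_g[\hat fS_h]=P_kh$ for all $h\in\mathcal H$.*

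*Proof.* Take $h(x)=\sigma(w\cdot x)$, $p_s=p_{g+sh}$ and $\bar p=\int_{-2}^2p_s\,ds$. For almost every $(\theta',w)$, we have $\int\|\hat f\|^2\bar p<\infty$, and $\int\hat fp_s=P_k(g+sh)$ for almost every $s$.

Let $\mathsf h^2=\sum_lh(x^{(l)})^2$. If $|s|\le1$ and $|t|\le1/(1+\mathsf h)$, then
$$p_{s+t}+p_{s-t}\ge2e^{-t^2\mathsf h^2/2}p_s\ge p_s.$$
Hence $\bar p\ge p_s/(1+\mathsf h)$, which gives the first assertion. It also gives
$$\int(\partial_s^jp_s)^2/\bar p\le j!\,\mathbb E\big[(1+\mathsf h)\mathsf h^{2j}\big]<\infty,\qquad j=0,1,2.$$
By Taylor's formula, $s\mapsto p_s/\bar p$ is differentiable on $(-1,1)$ as a map into $L^2(\bar p)$. The unbiasedness identity therefore holds for every such $s$ and can be differentiated at $0$. This proves the second assertion for almost every neuron. It extends to $\mathcal H$ by linearity, Cauchy–Schwarz and
$$\mathbb E_g[bS_h^2]\le C\|h\|_{\mathcal H}^2,\tag{6}$$
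since a neuron depends continuously on $w$ in $\mathcal H$. ∎

**Lemma 4.2.** *In (4), $\mathbb E_{\theta',w}\sup_{0<|a|\le1}\|r\|^2\le C/d$.*

*Proof.* With $z=u\cdot x$, $t_i=w_i\cdot x$ and $\delta_i=aa_iz/N$,
$$r=\big[\sigma(|w|z)-\sigma(z)\big]+\Big[c_0-\frac1N\sum_{i<N}\sigma(t_i-\delta_i)\Big]+z\Big[c_1-\frac1N\sum_{i<N}a_i^2\int_0^1\sigma'(t_i-\tau\delta_i)\,d\tau\Big].$$
The first term has second moment $O(1/d)$.

Let $E_i$ be the event that $t_i$ is within $|a_iz|/N$ of the exceptional set in Assumption 2.1. Uniformly in $|a|\le1$, replacing $\delta_i$ by $0$ changes the $i$th summands by at most $(N^{-1}+\mathbf 1_{E_i})$ times a polynomial in $|a_i|,|z|,|t_i|$. On $E_i$ we have $|t_i|\le C+|a_iz|$, and
$$\mathbb P(E_i\mid a_i,x,w)\le C|a_iz|\sqrt d/(N|x|).$$
So the total change has second moment $O(1/d)$.

After this replacement, the summands are i.i.d. given $x$. Their conditional means are functions of $|x|/\sqrt d$ that are smooth near $1$, grow polynomially, and equal $c_0$ and $c_1$ at $1$. The last two brackets are therefore $O(d^{-1/2})$ in every $L^p$. ∎

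**Lemma 4.3.** *There are $D\sim d^k/k!$ functions $h_j\in\mathcal H$, orthonormal in $L^2(\gamma)$, with $\min_j\|P_kh_j\|\to1$. For $S=\sum_jS_{h_j}h_j$, the variable $\|S\|^2/(MD)$ is bounded in $L^3(\mathbb P_g)$, and tends to $1$ there if $M\to\infty$.*

*Proof.* Let $(Y_j)$ be an orthonormal basis of spherical harmonics of degree $k$. By the Funk–Hecke formula, $\int\sigma(u\cdot x)Y_j(u)\,du\in\mathcal H$ is a nonzero multiple of $\phi(|x|)Y_j(x/|x|)$, where
$$\phi(r)=\mathbb E\big[\sigma(rz_d/\sqrt d)\,Q_d(z_d)\big].$$
Here $z_d$ is a coordinate of a uniform point on the sphere of radius $\sqrt d$, and $Q_d$ is its orthonormal polynomial of degree $k$.

The moments of $z_d$ converge to the Gaussian moments, so $Q_d\to H_k$ coefficientwise. Hence $\phi(|x|)\to c_k$ in every $L^p$. Take $h_j=\phi(|x|)Y_j(x/|x|)/\|\phi(|x|)\|$. Up to sign, $h_j$ is within $o(1)$ of the polynomial $(|x|/\sqrt d)^kY_j(x/|x|)$, uniformly in $j$.

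Hypercontractivity gives $\|h_j\|_{L^p}\le C_p$, and so $\|S_{h_j}\|_{L^p}\le C_p\sqrt M$. Thus $\|S\|^2/(MD)$ is bounded in every $L^p$, and its mean is $1$. Separating diagonal and off-diagonal pairs of samples gives $\mathrm{Var}\|S\|^2\le CMD^2+2M^2D$, which proves the convergence. ∎

### 4.2 Proof of the upper bounds in Theorem 3.1

Let $\mathcal K$ be the reproducing kernel of $\mathcal P_k$. For a batch of $n$ samples and a fixed function $f^\circ$, called the centre, put
$$\bar T=P_kf^\circ+\frac1n\sum_l\big(y^{(l)}-f^\circ(x^{(l)})\big)\mathcal K(x^{(l)},\cdot).$$
By hypercontractivity,
$$\mathbb E_\theta\bar T=T,\qquad\mathrm{Cov}_\theta\bar T\preceq\frac\nu nI,\qquad\nu=1+3^k\|f_\theta-f^\circ\|_{L^4}^2.\tag{7}$$
Taking $f^\circ=0$ gives $\mathcal U_k\le Cd^k/M$. This proves (b) for $M\le d^4$.

**A pilot.** Let $M\ge d^2$ and fix a small $\delta>0$. Constants may now depend on $\delta$. Split the data into a first batch of size $\lfloor\delta M\rfloor$, then $2N$ auxiliary batches of size $\lfloor\delta M/2N\rfloor$, and a main batch of size $n\ge(1-2\delta)M$.

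Draw $\theta^\circ$ from the posterior given the first batch. Its marginal law is the prior. The extra randomness can be averaged out at the end, which preserves unbiasedness and does not increase the error. Put
$$f^\circ=f_{\theta^\circ},\qquad T^\circ=P_kf^\circ,\qquad\Delta=T-T^\circ,\qquad\epsilon=\max_{j\le k}\|\Delta_j\|_{\rm inj},\qquad Y=\nu+\epsilon\sqrt{M/d}.$$
Lemma 4.4 gives $\|Y\|_{L^{24N}}\le C$, and $\mathbb E\nu\to1$ if $M\gg d^2$.

If $\theta^\circ$ is irregular, we always output the main-batch statistic with centre $0$. This contributes at most $e^{-cd}/M$ to the error. Otherwise all batches use the centre $f^\circ$. Simply outputting the main-batch statistic then has error at most $(1+o(1))\binom{d+k}k/n$ when $M\gg d^2$. Letting $\delta\to0$ completes the proof of (c).

Now let $k\ge4$. Lemma A.3 gives $\|\Delta\|^2\le CN\epsilon^2$ when both parameters are regular, and $\|\Delta\|^2\le Cd^k\epsilon^2$ always holds. In particular,
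$$\mathbb E\|\Delta\|^2\le CNd/M.\tag{8}$$
For the rest of the proof assume $M\ge d^4$.

**An unbiased estimator of zero.** For $S\in\mathcal P_k$, view $S_j$ as a $d^2\times d^{j-2}$ matrix, and let $F(S)=(S_2\ \cdots\ S_k)$. By (2), $F(T)$ has rank at most $N$ for every $\theta$.

Let $\theta^\circ$ be regular, write $v_i=u_i^\circ$, and set
$$\eta=\frac dM\sum_i(s_i^\circ)^{-2}.$$
Suppose $\eta\le\eta_0$, where $\eta_0\le1$ is a small constant chosen last. We have
$$F(T^\circ)=\sum_is_i^\circ\,v_i^2\,q_i^T,\qquad q_i=\big((s_{ij}^\circ/s_i^\circ)\,v_i^{j-2}\big)_{j=2}^k.$$
Let $\mathsf P$ and $\mathsf Q$ be the orthogonal projections onto $\{v_i^2\}^\perp$ and $\{q_i\}^\perp$. Let $(\ell_i)$ be the basis dual to $(v_i^2)$ in its span. Let the columns of $V$ be the basis dual to $(v_i^{k-2})$, placed in the block $j=k$. Then $q_i^TV$ is the $i$th coordinate vector. By (3), $|\ell_i|\le\sqrt K$ and $\|V\|_{\rm op}\le\sqrt K$.

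From the first $N$ auxiliary batches, form the matrix $R$ with independent rows $r_i=\ell_i^TF(\bar T^{(i)})/s_i^\circ$. The other $N$ batches give independent copies $r_i'$. Define
$$\kappa=\prod_i\big(2-(r_i'V)_i\big),\qquad\Omega=\kappa\,\big(\det(RV)\,I-V\operatorname{adj}(RV)R\big)\mathsf Q.$$
The factor $\kappa$ cancels the first-order effect of the pilot's error on the determinant.

Write $\mathbb E'$ for expectation given $(\theta,\theta^\circ)$. For a row $r$ and a column $z$,
$$r\big(\det(RV)I-V\operatorname{adj}(RV)R\big)z=\det\begin{pmatrix}RV&Rz\\ rV&rz\end{pmatrix}.$$
By multilinearity and independence, its expectation is obtained by replacing each $r_i$ by its mean. These means lie in the row space of $F(T)$. If $r$ does too, the $N+1$ rows are linearly dependent. Therefore
$$F(T)\,\mathbb E'\Omega=0\quad\text{for every }\theta.\tag{9}$$

**The estimator.** Let $\Phi(S)=\mathsf PF(S)\mathsf Q$, a linear map on $\mathcal P_k$. Let $\mathsf n(\tau)$ count its singular values below $\tau$, including zeros. Lemma A.4 gives a constant $\tau_0>0$ with
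$$\mathsf n(\tau_0)\le Cd^2,\qquad\mathsf n(\tau_0/\sqrt N)\le Nd+Cd.$$
Put $\eta_1=d^{1/2-k}$. Take $\tau=\tau_0/\sqrt N$ if $\eta\le\eta_1$, and $\tau=\tau_0$ otherwise. Let $B$ be the pseudoinverse of $\Phi$ after discarding singular values below $\tau$. Then $\|B\|_{\rm op}\le1/\tau$, and $I-B\Phi$ is an orthogonal projection of rank $\mathsf n(\tau)$.

With $\bar T$ computed from the main batch, output
$$\hat f=\bar T-B\big(\mathsf PF(\bar T)\Omega\big).$$
If $\eta>\eta_0$, output $\bar T$ instead. For fixed $d$ and $M$, the estimator is affine in each independent batch statistic, with coefficients bounded uniformly over the pilot. It is therefore square integrable at every $\theta$, and it is $k$-unbiased by (9).

Write $\Xi=\bar T-T$. From (9) and $\mathsf PF(T^\circ)=0$,
$$\hat f-T=(I-B\Phi)\Xi-B\big(\mathsf PF(\Xi)(\Omega-\mathsf Q)\big)-B\big(\mathsf PF(\Delta)(\Omega-\mathbb E'\Omega)\big).$$
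Let $\zeta^2=\mathbb E'\|\Omega-\mathsf Q\|^2$. Since $F(\Xi)$ has $d^2$ rows and is independent of $\Omega$, (7) yields
$$\big(\mathbb E'\|\hat f-T\|^2\big)^{1/2}\le\sqrt{\frac{\nu\,\mathsf n(\tau)}n}+\frac\zeta\tau\Big(d\sqrt{\frac\nu n}+\|\Delta\|\Big).\tag{10}$$

**Evaluation of $\zeta$.** We have $\mathbb E'r_i=q_i^T+e_i$, where $e_i=\ell_i^TF(\Delta)/s_i^\circ$. For $z$ in the range of $\mathsf Q$ with $|z|\le1$, apply Lemma 4.5 to $b_i=(r_iV,r_iz)\in\mathbb R^{N+1}$. In the notation of that lemma,
$$m_i=(e_iV,e_iz),\qquad\varsigma\le C\nu\eta.$$
The coordinates of $\omega$ are $\kappa\det(RV)$ and, up to sign, those of $\kappa\operatorname{adj}(RV)Rz$. Hence $|(\Omega-\mathsf Q)z|\le C|\omega-\omega_0|$. Also, $\Omega-\mathsf Q$ vanishes on the kernel of $\mathsf Q$.

Let $\mathcal E$ be the event that $\theta$ and $\theta^\circ$ are regular and $Y\le2\|Y\|_{L^{24N}}$. Then $\mathbb P(\mathcal E^c)\le e^{-c_*d}$, with $c_*>0$ independent of $\eta_0$. On $\mathcal E$, Lemma A.3 gives
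$$\sum_i|e_iV|^2\le C\eta,\qquad\sum_i|e_i|^2\le CN\eta.$$
For a unit vector $z$ in the range of $\mathsf Q$, put $t_z^2=1+\sum_i(e_iz)^2/\eta$. For small $\eta_0$, Lemma 4.5(ii) applies to $z/t_z$ and gives $\mathbb E'|(\Omega-\mathsf Q)z|^2\le C\eta t_z^2$. Summing over an orthonormal basis,
$$\zeta^2\le Cd^{k-2}\eta\quad\text{on }\mathcal E.\tag{11}$$

We also need a bound for arbitrary $\theta$. The entries $\Delta_k[v_i^2,v_l^{k-2}]$ are at most $\epsilon$ in absolute value. By (3), $\sum_i|\ell_i^TF(\Delta)V|^2\le CN^2\epsilon^2$, and so $\sum_i|e_iV|\le CNY\sqrt\eta$. For $|z|=d^{-k/2}$, we also have $\sum_i|e_iz|\le C\sqrt NY\sqrt\eta$. Lemma 4.5(i) and (10) now give
$$\mathbb E'\|\hat f-T\|^2\le\frac{d^C}M\,Y^2\big(1+C\sqrt{\eta_0}\,Y\big)^{6N}.$$
This bound also covers the case $\eta>\eta_0$. By the Hölder and Minkowski inequalities, its $L^2$ norm is at most $d^CM^{-1}(1+C'\sqrt{\eta_0})^{6N}$. Choose $\eta_0$ so that the last factor is at most $e^{c_*d/4}$. By Cauchy–Schwarz, $\mathcal E^c$ then contributes at most $e^{-cd}/M$ to the error.

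**Conclusion.** On $\mathcal E$ we have $\|\Delta\|^2\le Cd^2/M$. By (7), (10) and (11),
$$\mathbb E'\|\hat f-T\|^2\le\begin{cases}(1+o(1))\,\nu Nd/n,&\eta\le\eta_1,\\ C\big(d^2+d^k\min(1,\eta)\big)/M,&\eta>\eta_1.\end{cases}$$
Since $\theta^\circ$ has the prior law, for any $t>0$,
$$\mathbb E\big[\mathbf 1_{\mathcal E}\min(1,\eta/t)\big]\le N\,\mathbb E\min\Big(1,\frac{CNd}{Mta_1^2}\Big)\le\frac{C\alpha_M}{\sqrt t}.$$
Use this with $t=1$ and $t=\eta_1$, and note that $d^2\eta_1^{-1/2}\le d^k$ for $k\ge4$. We obtain
$$M\,\mathbb E\|\hat f-T\|^2\le\frac{1+o(1)}{1-2\delta}\,Nd+Cd^k\alpha_M.$$
Renaming $\delta$ proves (b). ∎

We turn to the two lemmas used in this proof.

**Lemma 4.4.** *For $M\ge d^2$ and any fixed $A\ge1$, we have $\|Y\|_{L^{Ad}}\le C_A$. If $M/d^2\to\infty$, then $\mathbb E\nu\to1$.*

*Proof.* Let $W$ have rows $w_i$, and put $\Gamma=1+(1+\|W\|_{\rm op})^{m+1}|a|/\sqrt N$. Gaussian concentration gives $\|\Gamma\|_{L^{Ad}}\le C_A$. We have
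$$|\nabla f_\theta(x)|^2\le\|W\|_{\rm op}^2\,\frac1N\sum_ia_i^2\sigma'(w_i\cdot x)^2.$$
By Minkowski's inequality and the Gaussian Poincaré inequality in $L^p$, both $\nabla f_\theta$ and $f_\theta-T_0$ have $L^p(\gamma)$ norm at most $C_p\Gamma$.

Fix a degree $J$. For $1\le j\le J$, a unit vector $u$ and two samples, the statistic $(y-y')H_j(u\cdot x)$ has mean $T_j[u^j]$ and variance at most $C\Gamma^2$. For $j=0$ use $y$. Divide the first batch into $b=2\lceil Ad\rceil+1$ blocks, and take the median of the block averages. By Chebyshev's inequality, its error exceeds $Ct\Gamma\sqrt{d/M}$ with probability at most $(2/t)^b$.

Take a $1/(2J)$-net of the sphere, of size at most $C^d$. By a union bound, the largest error over this net and over $j\le J$ has $L^{Ad}$ norm at most $C\sqrt{d/M}$. The same holds with $\theta^\circ$ in place of $\theta$, because they have the same joint law with the first batch. The injective norm of a symmetric tensor is attained on the diagonal, and is at most twice its maximum over the net. Thus
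$$\Big\|\max_{j\le J}\|\Delta_j\|_{\rm inj}\Big\|_{L^{Ad}}\le C_{A,J}\sqrt{d/M}.$$
Moreover, $\|f_\theta-f^\circ\|_{L^8}\le|\Delta_0|+C(\Gamma+\Gamma^\circ)$. As $A$ is arbitrary, the first claim follows.

By (2),
$$\|\Delta_j\|^2\le\|\Delta_j\|_{\rm inj}\sum_i\big(|s_{ij}|+|s_{ij}^\circ|\big)\le C\sqrt N(\Gamma+\Gamma^\circ)\|\Delta_j\|_{\rm inj}.$$
Also $\|(I-P_J)f\|^2\le\|\nabla f\|^2/J$. Hence $\mathbb E\|f_\theta-f^\circ\|^2\le C_Jd/\sqrt M+C/J$ for every $J$, so this expectation tends to zero. Interpolation with the $L^8$ bound gives the second claim. ∎

**Lemma 4.5.** *Let $b_1,\dots,b_N\in\mathbb R^{N+1}$ be independent, with $\mathbb Eb_i=\mathbf e_i+m_i$ and $\mathrm{Cov}\,b_i\preceq\varsigma_iI$, where $(\mathbf e_i)$ is the standard basis. Let $(b_i')$ be an independent copy. Put $\varsigma=\sum_i\varsigma_i$ and*
$$\omega=\prod_i(2-b_{ii}')\ b_1\wedge\dots\wedge b_N,\qquad\omega_0=\mathbf e_1\wedge\dots\wedge\mathbf e_N.$$

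*(i) $\mathbb E|\omega|^2\le(N+1)^2(1+\varsigma)^{2N}\big(1+N^{-1}\sum_i|m_i|\big)^{4N}$.*

*(ii) If $\chi=\varsigma+\sum_i|m_i|^2$ is below a small absolute constant, then $\mathbb E|\omega-\omega_0|^2\le C\chi$.*

*Proof.* Write each $b_i$ as its mean plus a centred part, and expand the exterior product. The terms are orthogonal in $L^2$. Wedging a decomposable $j$-vector with the centred part of $b_i$ multiplies its expected squared norm by at most $(N+1-j)\varsigma_i$. With Hadamard's inequality, this gives
$$\mathbb E|\omega|^2\le\prod_i\big((1-m_{ii})^2+\varsigma_i\big)\sum_{I\subseteq\{1,\dots,N\}}(|I|+1)!\prod_{i\in I}\varsigma_i\prod_{i\notin I}|\mathbf e_i+m_i|^2.$$
Since $n!\sum_{|I|=n}\prod_{i\in I}\varsigma_i\le\varsigma^n$, the arithmetic–geometric mean inequality gives (i).

In case (ii), $|\mathbf e_i+m_i|^2=1+2m_{ii}+|m_i|^2\ge1/2$. On using $1+t\le e^t$, the terms linear in $m_{ii}$ cancel, and $\mathbb E|\omega|^2\le e^{2\chi}(1-2\varsigma)^{-2}$. Let $\mathsf M=(m_{il})_{i,l\le N}$. Since $\log\det(I+\mathsf M)\ge\operatorname{Tr}\mathsf M-\|\mathsf M\|^2$,
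$$\langle\mathbb E\omega,\omega_0\rangle=\det(I+\mathsf M)\prod_i(1-m_{ii})\ge e^{-2\chi}.$$
Expanding $|\omega-\omega_0|^2$ proves (ii). ∎

### 4.3 Proof of Theorem 3.6

For polynomial $\sigma$, (7) with centre $0$ gives an unbiased estimator with finite error. Suppose that $\sigma$ is not a polynomial. By [12], the functions $t\mapsto\sigma(\lambda t+b)$ span a dense subspace of $C(\mathbb R)$ for locally uniform convergence. Restricting to $x=(t,1,0,\dots,0)$ shows that the span $\mathcal H_0$ of the neurons is infinite dimensional.

We claim that for every $n$ there are $L^2(\gamma)$-orthonormal $h_1,\dots,h_n\in\mathcal H_0$ with $\|h_j\|_{\mathcal H}\le C$, where $C$ does not depend on $n$. Take $2n$ linearly independent elements of $\mathcal H_0$. Let $g_j>0$ be the Gram determinant of their dilates by $2^j$, which also lie in $\mathcal H_0$. Polynomial growth gives $g_j=O(4^{2nmj})$. Hence $g_{j+1}\le4^{2n(m+1)}g_j$ for some $j$.

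On the span of the dilates by this $2^j$, consider the quadratic form
$$\|h(2\,\cdot)\|^2=2^{-d}\int h^2e^{3|x|^2/8}\,d\gamma\ge c\|h\|_{\mathcal H}^2.$$
Its $2n$ eigenvalues relative to $L^2(\gamma)$ are at least $2^{-d}$, and their product is at most $4^{2n(m+1)}$. So the smallest $n$ are at most $2^d4^{2(m+1)}$. Their eigenvectors prove the claim.

If $\hat f$ were unbiased with finite error, Lemma 4.1 and (6) would give, for one fixed $g$,
$$n=\mathbb E_g\Big\langle\hat f,\sum_{j\le n}S_{h_j}h_j\Big\rangle\le\big(\mathbb E_g[\|\hat f\|^2/b]\big)^{1/2}\Big(\sum_{j\le n}\mathbb E_g[bS_{h_j}^2]\Big)^{1/2}\le C\sqrt n.$$
This fails for large $n$.

Finally, let $\sigma$ be bounded and nonconstant. Suppose that $\hat f$ is unbiased and $\mathbb E_{\theta_0}\|\hat f\|^2<\infty$. On bounded functions, the map $g\mapsto p_g/p_{\theta_0}\in L^2(\mathbb P_{\theta_0})$ is continuous under bounded pointwise convergence and differentiable along lines. Unbiasedness therefore holds at every $\theta$. Differentiating at $a=0$ gives $\mathbb E_0[\hat fS_h]=h$ for all $h\in\mathcal H_0$. Given the inputs, $p_0^2/p_{\theta_0}$ is a bounded multiple of a standard Gaussian density with a bounded shift. Thus
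$$n^2\le\mathbb E_{\theta_0}\|\hat f\|^2\sum_{j\le n}\int S_{h_j}^2\,\frac{p_0^2}{p_{\theta_0}}\le Cn,$$
again a contradiction. ∎

## Appendix A. Structure of the tensors of a random network

**Lemma A.1.** *There is $K=K(\beta)$ such that, for each fixed $\mu\in(0,1/2)$, the parameter $\theta$ is regular with probability at least $1-e^{-cd}$.*

*Proof.* All conditions except the last follow from standard Gaussian tail bounds. For the last, put $X_i=w_iw_i^T-|w_i|^2I/d$. Let $E_{il}=\langle X_i,X_l\rangle$ for $i\ne l$, and $E_{ii}=0$. The $X_i$ are independent and centred, with covariance at most $2d^{-2}I$.

In $\mathbb E\operatorname{Tr}E^4$, each term with four distinct indices is at most $16d^{-6}$. The other $O(N^3)$ terms are $O(d^{-4})$ each. Hence $\|E\|_{\rm op}\to0$ in probability. The Gram matrix of the tensors $w_i^2$ is
$$E+\operatorname{diag}\big((1-1/d)|w_i|^4\big)+d^{-1}\big(|w_i|^2|w_l|^2\big)_{il},$$
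and its last term is positive semidefinite. So with probability at least $1/2$, the matrix with columns $w_i^2$ has least singular value at least $0.9$, and $\max_i|w_i|\le2$.

By Gaussian concentration, with probability $1-e^{-cd}$ the matrix $W$ is within Hilbert–Schmidt distance $1/20$ of this set. Such a perturbation changes that singular value by less than $0.4$. Normalizing the columns gives $(G_{il}^2)\succeq I/64$. ∎

**Lemma A.2.** *Let $k\ge3$. If $\theta$ is regular and all $a_i\ne0$, then $\mathrm{Rank}(I(\theta))\ge N(d-1)$ and $\rho_k(\theta)\ge cNd$.*

*Proof.* For $\xi=(\xi_i)$ with $\xi_i\perp u_i$, let $\mathcal J\xi=\sum_i\sigma'(w_i\cdot x)\,\xi_i\cdot x\in\mathcal T_\theta$. Its component of degree $k$ is $\sum_ikc_k(|w_i|)|w_i|^{-1}\mathrm{Sym}(u_i^{k-1}\otimes\xi_i)$. By (3),
$$k\Big\|\sum_i\mathrm{Sym}(u_i^{k-1}\otimes\xi_i)\Big\|^2=\sum_{i,l}G_{il}^{k-1}\xi_i\cdot\xi_l+(k-1)\sum_{i\ne l}G_{il}^{k-2}(u_i\cdot\xi_l)(u_l\cdot\xi_i)\ge(K^{-1}-k\mu K)|\xi|^2.$$
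Thus $\|P_k\mathcal J\xi\|\ge c|\xi|$, which gives the rank bound. The squared Hilbert–Schmidt norm of $\mathcal J$ is at most $CNd$. So $\|\mathcal J\xi\|\le C|\xi|$ on a subspace of dimension at least $N(d-1)/2$. On its image $\|P_kh\|\ge c\|h\|$, which gives the bound on $\rho_k$. ∎

**Lemma A.3.** *Let $k\ge4$ and let $\theta,\theta^\circ$ be regular. Put $\Delta=T-T^\circ$ and $\epsilon=\max_{j\le k}\|\Delta_j\|_{\rm inj}$. Then the $d^2\times d^{k-2}$ matrix $\Delta_k$ has operator norm at most $C\epsilon$, and $\|\Delta\|^2\le CN\epsilon^2$.*

*Proof.* Write $v_i=u_i^\circ$. Choose $b>0$ small in terms of $k$ and $K$, and require $\mu\le b^3$ and $8K\sqrt\mu\le b^2$. Pair $u_i$ with $v_l$ when $|u_i\pm v_l|\le b$ for one of the signs. This is a partial matching. After relabelling and absorbing signs into the coefficients, the pairs are $(u_i,v_i)$, $i\in I$, with $|u_i-v_i|\le b$. Set
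$$e=\max_{i\in I}\big(|s_i-s_i^\circ|+|s_i^\circ||u_i-v_i|\big),\qquad e'=\max_{i\notin I}\max(|s_i|,|s_i^\circ|),$$
with empty maxima equal to zero. We first show that $e+e'\le C\epsilon$.

For a unit vector $x$, let $g_i(x)=\max(|x\cdot u_i|,|x\cdot v_i|)$, so that $\sum_ig_i(x)^2\le2K$. For $i\in I$ and a unit vector $y$, telescoping gives
$$\big|(s_iu_i^k-s_i^\circ v_i^k)[x^{k-1},y]\big|\le ke\,g_i(x)^2\big(g_i(x)+g_i(y)\big).$$
If $x$ is one of the $2N$ directions, each pair not containing it has $g_i(x)\le2b$. Together these pairs contribute at most $8kKbe$ to $|\Delta_k[x^{k-1},y]|$.

Suppose $e'$ is attained at the unpaired direction $x=u_1$; the case of $v_1$ is symmetric. Put $t_l=x\cdot v_l$ and $\Sigma=\sum_lt_l^4$. Then $t_l^2\le1-b^2/2$, and
$$\Sigma^2\le\Big|\sum_lt_l^3v_l\Big|^2\le(1-b^2/2)\Sigma+\mu K^2.$$
So $\Sigma\le1-b^2/2+K\sqrt\mu$. Also $\sum_{l\ne1}(x\cdot u_l)^4\le K\mu^2$. Evaluating $\Delta_k[x^k]$ gives
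$$\epsilon\ge b^2e'/4-8kKbe.\tag{12}$$

Next suppose $e$ is attained at the pair $i$, and take $x=u_i$. This pair contributes the vector $s_iu_i-s_i^\circ(u_i\cdot v_i)^{k-1}v_i$ to $\Delta_k[x^{k-1}]$. Its component orthogonal to $u_i$ has norm at least $|s_i^\circ||u_i-v_i|/2$. Its component along $u_i$ has norm at least $|s_i-s_i^\circ|-k|s_i^\circ||u_i-v_i|^2/2$. So its norm is at least $e/4$. The unpaired terms contribute at most
$$e'\sum_{l\ne i}\big(|x\cdot u_l|^3+|x\cdot v_l|^3\big)\le(5K\mu+4Kb^3)e',$$
as one sees by writing $x=v_i+(u_i-v_i)$ in the second sum. Therefore
$$\epsilon\ge e/4-8kKbe-9Kb^3e'.\tag{13}$$
For small $b$, (12) and (13) imply $e+e'\le C\epsilon$.

For $j\ge2$, the tensor $s_i^\circ(u_i^j-v_i^j)$ telescopes into terms of norm at most $e$, each with a factor $u_i$ or $v_i$. By (3), the matrix with these columns, $i\in I$, has operator norm at most $C\epsilon$. Write each paired term of $\Delta_k$ as
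$$(s_i-s_i^\circ)u_i^2\otimes u_i^{k-2}+s_i^\circ(u_i^2-v_i^2)\otimes u_i^{k-2}+v_i^2\otimes s_i^\circ(u_i^{k-2}-v_i^{k-2}).$$
The three resulting sums, and the two unpaired sums, are each a product of matrices with operator norms at most $C\epsilon$ and $\sqrt K$. This proves the first claim.

For $2\le j\le k$, the projection of $\Delta_j$ onto $\mathrm{span}(u_i^j)$ has squared norm at most $KN\epsilon^2$, by (3). Modulo this span, $\Delta_j$ equals
$$\sum_{i\in I}s_{ij}^\circ(u_i^j-v_i^j)-\sum_{i\notin I}s_{ij}^\circ v_i^j,$$
which has norm at most $C\sqrt N\epsilon$. Finally, $\|\Delta_j\|\le\epsilon$ for $j=0,1$. ∎

**Lemma A.4.** *Let $k\ge4$ and let $\theta^\circ$ be regular. The map $\Phi$ of Section 4.2 satisfies $\|\Phi(S)\|\ge c\|S\|$ on a subspace of $\mathcal P_k$ of codimension at most $Cd^2$. It satisfies $\|\Phi(S)\|\ge c\|S\|/\sqrt N$ on a subspace of codimension at most $Nd+Cd$.*

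*Proof.* For a set $A$ of at least two tensor positions, let $\Pi_A$ be the orthogonal projection onto the tensors $\sum_iv_i^A\otimes X_i$, where $v_i$ occupies every position in $A$. Projections for disjoint sets commute. We claim that
$$\|\Pi_B\Pi_A-\Pi_{A\cup B}\|_{\rm op}\le K^2\mu\qquad\text{if }A\cap B\ne\emptyset.\tag{14}$$
This is immediate for nested sets. Otherwise, take $X=\sum_iv_i^A\otimes X_i$. Remove from each $X_i$ its component of the form $v_i^{B\setminus A}\otimes(\cdot)$, obtaining $X_i'$ and $X'$. Then $X-X'$ is in the range of $\Pi_{A\cup B}$. For $Y=\sum_lv_l^B\otimes Y_l$, (3) gives
$$|\langle X',Y\rangle|=\Big|\sum_{i\ne l}(v_i\cdot v_l)^{|A\cap B|}\big\langle X_i'[v_l^{B\setminus A}],Y_l[v_i^{A\setminus B}]\big\rangle\Big|\le K^2\mu\|X\|\|Y\|.$$
This proves (14). Consequently, a product of boundedly many $\Pi_A$ equals $\prod_B\Pi_B+O(\mu)$, where the disjoint blocks $B$ are obtained by merging overlapping sets.

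We deduce two inequalities for symmetric tensors. First, if $j\ge2$ and $S_j[v_i^j]=0$ for all $i$, then
$$\|S_j\|\le C\|(I-\Pi_{\{1,2\}})S_j\|.\tag{15}$$
Indeed, $\prod_{l=2}^j\Pi_{\{1,l\}}S_j$ has norm $O(\mu)\|S_j\|$ by (14). By symmetry and telescoping, it is within $(j-1)\|(I-\Pi_{\{1,2\}})S_j\|$ of $S_j$.

Second, if $S_k[v_i^{k-1}]=0$ for all $i$, then
$$\|S_k\|\le C\|(I-\Pi_{\{1,2\}})(I-\Pi_{\{3,\dots,k\}})S_k\|.\tag{16}$$
To see this, apply the same argument to the product, over all pairs $A$, of the projections $\Pi_A+\Pi_{A^c}-\Pi_A\Pi_{A^c}$. In each term of its expansion and for every pair $A$, either $A$ or $A^c$ lies within a merged block. Some block must then have size at least $k-1$. Otherwise, counting unused positions as singleton blocks and using $k\ge4$, there would be two disjoint pairs, each meeting two different blocks. Taking one of them as $A$ gives a contradiction. Every term therefore maps $S_k$ to a tensor of norm $O(\mu)\|S_k\|$, and (16) follows.

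Now impose on $S\in\mathcal P_k$ the conditions
$$S_0=S_1=0,\qquad S_j[v_i^j]=0\quad(2\le j<k),\qquad S_k[v_i^{k-1}]=0,$$
for all $i$. These are at most $Nd+Cd$ linear conditions. Put $e=\|\Phi(S)\|$. By the definition of $\mathsf Q$, there are vectors $X_i$ with
$$\mathsf PF(S)=\sum_iX_iq_i^T+\Phi(S).$$
The block $j=k$ and (16) give $\|S_k\|\le Ce$. The same block and (3) then give $\sum_i|X_i|^2\le Ce^2$. For $3\le j<k$, the block $j$ together with (3) and (15) gives $\|S_j\|\le Ce$. For $j=2$, Cauchy–Schwarz gives $\|S_2\|\le C\sqrt Ne$. This proves the second assertion. Imposing $S_2=0$ as well proves the first. ∎

## References

[1] A. Auddy and M. Yuan. Perturbation bounds for (nearly) orthogonally decomposable tensors with statistical applications. *Inf. Inference* 12, 2023.

[2] E. W. Barankin. Locally best unbiased estimates. *Ann. Math. Statist.* 20, 1949.

[3] Z. Ben-Haim and Y. C. Eldar. The Cramér–Rao bound for sparse estimation. arXiv:0905.4378.

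[4] F. Camilli, D. Tieplova and J. Barbier. Fundamental limits of overparametrized shallow neural networks for supervised learning. arXiv:2307.05635.

[5] H. Cui, F. Krzakala and L. Zdeborová. Bayes-optimal learning of deep random networks of extensive-width. arXiv:2302.00375.

[6] M. Dereziński, M. K. Warmuth and D. Hsu. Unbiased estimators for random design regression. arXiv:1907.03411.

[7] A. Derumigny and J. Schmidt-Hieber. On lower bounds for the bias-variance trade-off. arXiv:2006.00278.

[8] N. El Karoui. The spectrum of kernel random matrices. *Ann. Statist.* 38, 2010.

[9] A. Iarrobino and V. Kanev. *Power Sums, Gorenstein Algebras, and Determinantal Loci.* Lecture Notes in Math. 1721, Springer, 1999.

[10] A. Jung, Z. Ben-Haim, F. Hlawatsch and Y. C. Eldar. Unbiased estimation of a sparse vector in white Gaussian noise. arXiv:1005.5697.

[11] A. Jung, S. Schmutzhard, F. Hlawatsch, Z. Ben-Haim and Y. C. Eldar. Minimum variance estimation of a sparse vector within the linear Gaussian model: an RKHS approach. arXiv:1304.3886.

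[12] M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.

[13] R. C. Liu and L. D. Brown. Nonexistence of informative unbiased estimators in singular problems. *Ann. Statist.* 21, 1993.

[14] G. Lugosi and S. Mendelson. Near-optimal mean estimators with respect to general norms. *Probab. Theory Related Fields* 175, 2019.

[15] A. Maillard, E. Troiani, S. Martin, F. Krzakala and L. Zdeborová. Bayes-optimal learning of an extensive-width neural network from quadratically many samples. arXiv:2408.03733.

[16] A. Montanari, D. Reichman and O. Zeitouni. On the limitation of spectral methods: from the Gaussian hidden clique problem to rank-one perturbations of Gaussian tensors. *NeurIPS*, 2015.

[17] I. Seroussi and O. Zeitouni. Lower bounds on the generalization error of nonlinear learning models. arXiv:2103.14723.
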